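\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title{\bf Microscopic Spectra of the Massive Dirac Operator in Chiral Gaussian Ensembles with Arbitrary Dyson Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We compute the double microscopic limit of all $n$-point correlation functions of the massive chiral Gaussian ensemble, and of the joint density of its $n$ smallest eigenvalues, for every Dyson index $\beta>0$. The topological charge is any fixed real number $\nu>-1$, and there are finitely many masses with arbitrary positive real multiplicities. The answer is built from convergent series whose $k$-th term is a $k$-fold integral of a Jack hypergeometric function over a bounded region, with an explicit trigonometric coefficient. At exceptional parameter values each term is averaged over a small circle in one exponent. For rational $\beta=2p/q$ and integer multiplicities, the series for the $n$-point function stops at $k=n(q-1)$, however many flavors there are. The same holds for the $n$ smallest eigenvalues when $\nu$ is an integer. This extends the known formulas for $\beta=1$ and for even $\beta$ to finite formulas for all rational $\beta$.
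\end{abstract}

\section{Introduction}

Chiral Random Matrix Theory describes the lowest eigenvalues of the Euclidean Dirac operator when chiral symmetry is spontaneously broken \cite{SV,Ver}. The gauge group and the fermion representation select a Dyson index $\beta=1$, $2$ or $4$. Dynamical quarks affect these eigenvalues when their masses are of the order of the level spacing. The limit in which masses and eigenvalues are rescaled together is called the double microscopic limit.

The massive correlators at $\beta=2$ were found in \cite{DN1,WGW}. Pfaffian formulas at $\beta=1,4$, in part with degenerate masses, were given in \cite{NN,AK}. Abild-Pedersen and Vernizzi \cite{APV} used a method of Widom to treat $\beta=1,4$ with any number of flavors, any masses and any topological charge. They wrote the kernels as the unitary kernel plus finitely many corrections, whose number grows with the number of flavors. The corrections contain large-$N$ limits of integrals over the half-line. The exchange of limit and integration is assumed there for $\beta=4$ and left open for $\beta=1$. The joint density of the smallest eigenvalues was obtained in \cite{DN2} under restrictions which at $\beta=1$ require odd $\nu$. For even $\nu$ see \cite{WAGKW}, and for Fredholm determinants and Pfaffians see \cite{FKN}.

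The eigenvalue distribution makes sense for every $\beta>0$, but in general no correlation kernel is available. The massless limit is the spectrum of a random differential operator \cite{RR}. The correlators are Jack hypergeometric functions when $\beta$ is an even integer, and so is the law of the smallest eigenvalue when the exponent of the weight at the origin is an integer \cite{Kan,For94}. Both results allow an integer number of massive flavors, and both rely on the averaged quantity being a polynomial in the eigenvalues. See \cite{ForBook,FRS} for reviews. In the bulk, correlation functions at general $\beta$ have recently been expressed as expectations involving diffusions or random entire functions \cite{QV,AN}.

Here we solve the problem of \cite{APV} for every $\beta>0$, and we also allow non-integer powers of the fermion determinants, such as arise from rooting. Theorem~\ref{main} gives all microscopic correlators, and the joint density of the $n$ smallest eigenvalues, through explicit series whose terms decay at least like $\exp(-\beta k^2\log k+O(k^2))$. The large-$N$ limit is proved for all values of the parameters. Theorem~\ref{finite} shows that the main feature of the result of \cite{APV}, a finite number of corrections, persists for every rational $\beta=2p/q$ when the multiplicities lie in $\frac1q\Z$. With integer multiplicities the $n$-point function has at most $n(q-1)$ corrections, independently of the number of flavors. For even $\beta$ there are none and we recover the known formula. For odd $\beta$ there are $n$. At $\beta=1$ this is another form of known correlators, and to our knowledge it is new from $\beta=3$ on.

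The closest earlier work is by Forrester and Rains \cite{FR}. They treated the Jacobi ensemble of fixed size with one movable singular point. They expanded it in recursively defined Frobenius solutions of a Fuchsian system, found the connection coefficients as products of sines, and observed that these factorize at rational $\beta$. We need any number of singular points, explicit terms, and bounds uniform in the size. The contour deformations that we use go back to Dotsenko and Fateev \cite{DF}. The vanishing of binomial coefficients at roots of unity, which lies behind Theorem~\ref{finite}, is familiar from screening charges in minimal models \cite{Fel}.

Section~2 defines the model and Section~3 states the results. In Section~4 we evaluate a loop integral by means of Jack polynomials, and in Section~5 we express the partition function through such integrals. Section~6 treats rational $\beta$, and Section~7 the microscopic limit. Two appendices contain the normalization factors and some finite sums. The potential is Gaussian throughout. Universality is a separate question, for which we refer to \cite{DGKV,RW} in the massless case.

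\section{Chiral ensembles}

Fix $\beta>0$, $\nu>-1$, distinct masses $m_1,\dots,m_{N_f}>0$ and real multiplicities $s_1,\dots,s_{N_f}>0$. The case $N_f=0$ is allowed. Put
\begin{equation}
\theta=\beta/2,\qquad a=\theta(\nu+1)-1,\qquad A=a+\sum_f s_f .
\end{equation}
The squared Dirac eigenvalues $0<\lambda_1<\dots<\lambda_N$ have a joint density proportional to
\begin{equation}\label{model}
\Delta(\lambda)^\beta\prod_{i=1}^N\lambda_i^{a}\,e^{-N\theta\lambda_i}\prod_{f=1}^{N_f}(\lambda_i+m_f^2)^{s_f},
\qquad \Delta(\lambda)=\prod_{i<j}|\lambda_j-\lambda_i| .
\end{equation}
Equal masses are merged by adding their multiplicities, and massless flavors shift $a$. So (\ref{model}) contains the model of \cite{APV}.

We set $\lambda=x/N^2$ and $m_f=\mu_f/N$ with $\mu_f$ fixed. The weight becomes $w(x)e^{-\gamma x}$, where
\begin{equation}
w(x)=x^a\prod_f(x+\mu_f^2)^{s_f},\qquad \gamma=\theta/N .
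\end{equation}
For $0<x_1<\dots<x_n$, let $\rho_{n,N}(x)$ be the $n$-point correlation function in these variables. Let $\omega_{n,N}(x)$ be the joint density of the $n$ smallest eigenvalues. The densities of the Dirac eigenvalues $\xi_i=\sqrt{x_i}$ follow on multiplying by $\prod_i 2\xi_i$.

It is convenient to treat masses and marked eigenvalues alike. A \emph{configuration} is a finite sum $\sigma=\sum_u c_u\delta_{b_u}$ of charges $c_u$ at distinct real points $b_u$, one of which is the origin. We require $\re c_u>-1$ and $\re B>-1$, where $B=\sum_u c_u$ is the total charge. Let $b_-$ and $b_+$ be the smallest and largest of the points, and put
\begin{equation}
W_\sigma(y)=\prod_u|y-b_u|^{c_u},\qquad \phi_\sigma(y)=\sum_{u:\,b_u<y}c_u .
\end{equation}
All real multiple integrals are over increasing tuples. We write $I^k_<$ for the set of $y_1<\dots<y_k$ in an interval $I$, and
\begin{equation}
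\delta_y=\sum_i\delta_{y_i},\qquad
d\Pi^\gamma_\sigma(y)=\Delta(y)^\beta\prod_i W_\sigma(y_i)e^{-\gamma y_i}\,dy_i .
\end{equation}
An integral over no variables is the value of its integrand. If $y\cup z$ denotes the merged tuple, then
\begin{equation}\label{chain}
d\Pi^\gamma_\sigma(y)\,d\Pi^\gamma_{\sigma+\beta\delta_y}(z)=d\Pi^\gamma_\sigma(y\cup z).
\end{equation}

For $\gamma>0$ the normalized partition function of $M$ eigenvalues is
\begin{equation}
\cZ_M[\sigma]=\frac1{Z_M(B)}\int_{(0,\infty)^M_<}d\Pi^\gamma_\sigma .
\end{equation}
Here $Z_M(B)$ is the same integral for $\sigma=B\delta_0$. By the Laguerre form of Selberg's formula \cite{ForBook},
\begin{equation}\label{selberg}
Z_M(B)=\gamma^{-M(B+1)-\theta M(M-1)}\prod_{r=0}^{M-1}\frac{\Gamma(\theta+\theta r)\,\Gamma(B+1+\theta r)}{\Gamma(\theta)} .
\end{equation}
We need three configurations:
\begin{equation}
\sigma_0=a\delta_0+\sum_f s_f\delta_{-\mu_f^2},\qquad
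\sigma_x=\sigma_0+\beta\delta_x,\qquad
\sigma'_x=\text{$\sigma_x$ translated by $-x_n$}.
\end{equation}
Put $C_{k,M}(B)=Z_{M-k}(B+\beta k)/Z_M(B)$. The definitions give, with $\gamma=\theta/N$,
\begin{align}
\rho_{n,N}(x)&=C_{n,N}(A)\,\Delta(x)^\beta\prod_i w(x_i)e^{-\gamma x_i}\;\frac{\cZ_{N-n}[\sigma_x]}{\cZ_N[\sigma_0]},\label{rhoN}\\
\omega_{n,N}(x)&=e^{-\gamma(N-n)x_n}\,C_{n,N}(A)\,\Delta(x)^\beta\prod_i w(x_i)e^{-\gamma x_i}\;\frac{\cZ_{N-n}[\sigma'_x]}{\cZ_N[\sigma_0]}.\label{omN}
\end{align}
In (\ref{omN}) the remaining eigenvalues have been shifted by $x_n$. Relations of this kind are standard \cite{AD,DN2}. The task is to evaluate $\cZ_M[\sigma]$ when $W_\sigma$ is not a power times a polynomial on $(0,\infty)$.

\section{Spectral correlation functions for arbitrary $\beta$}

The formulas have three ingredients. The first is the constant
\begin{equation}\label{Ck}
C_k(B)=\frac{\theta^{2k(B+1)+\beta k(k-1)}\,\Gamma(\theta)^k}{\prod_{r=0}^{2k-1}\Gamma(B+1+\theta r)} .
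\end{equation}

The second is a hypergeometric function. For a partition $\eta$ with conjugate $\eta'$, let $P^{(\alpha)}_\eta$ be the monic Jack symmetric function \cite[VI.10]{Mac}. It is a polynomial in the power sums $p_m$. Let $P_\eta[\sigma]$ be the value of $P^{(\theta)}_\eta$ at
\begin{equation}
p_m[\sigma]=\sum_u c_u(-b_u)^m,\qquad m\ge1 .
\end{equation}
We define
\begin{gather}
F[\sigma]=\sum_\eta\frac{\theta^{2|\eta|}\,P_\eta[\sigma]}{h_\eta\,[B]_\eta},\label{F}\\
h_\eta=\prod_{(i,j)\in\eta}\bigl(\theta(\eta_i-j+1)+\eta'_j-i\bigr),\qquad
[B]_\eta=\prod_{(i,j)\in\eta}\bigl(B+\theta(j-1)-i+1\bigr).\nonumber
\end{gather}
If the charges away from the origin are positive integers, this is the usual function ${}_0F_1^{(\theta)}(B/\theta;\,\cdot\,)$ of the variables $-b_u$, each repeated $c_u$ times.

The third is a trigonometric coefficient. Write $S(u)=\sin\pi u$. For $y_1<\dots<y_k$ put
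\begin{equation}\label{Psi}
\Psi_k(y)=\sum_{J=\{l_1<\dots<l_j\}}(-1)^j\prod_{i=1}^j
\frac{S\bigl(\phi_\sigma(y_{l_i})+\theta(2l_i-i-1)\bigr)}{S\bigl(B+\theta(2k-i-1)\bigr)} .
\end{equation}
The sum is over the subsets $J\subset\{1,\dots,k\}$ which contain every $l$ with $y_l<0$. A \emph{gap} is an interval between consecutive points $b_u$. The coefficient depends on $y$ only through the number of $y_l$ in each gap.

The terms of our expansion are
\begin{equation}\label{Tk}
T_k[\sigma]=C_k(B)\int_{(b_-,b_+)^k_<}\Psi_k(y)\,F[\sigma+\beta\delta_y]\,\Delta(y)^\beta\prod_{l=1}^kW_\sigma(y_l)\,dy_l .
\end{equation}
In particular $T_0[\sigma]=F[\sigma]$. The total charge in $F[\sigma+\beta\delta_y]$ is $B+\beta k$.

The denominators can vanish when $B+\theta r\in\Z$ for some integer $r\ge0$. We call such $B$ \emph{resonant}. The same happens when the Bessel function $K_\nu$ is written in terms of $I_{\pm\nu}$. Let $d_r(B)=\min\{1,\operatorname{dist}(B+\theta r,\Z)\}$. We call $B$ \emph{regular} if, for some $D\ge1$,
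\begin{equation}\label{reg}
\prod_{r=0}^{m-1}d_r(B)\ge D^{-m}\qquad\text{for all }m\ge1 .
\end{equation}
For every $\beta$, almost every real $B$ is regular (Section~7). For $\theta=p/q$ in lowest terms, $B$ is regular exactly when $qB\notin\Z$.

To cover all values we vary the charge $c_0$ at the origin. Suppose the charges are real. Choose $0<\varrho<\min(c_0+1,B+1)$ such that $B\pm\varrho$ are both regular, and put
\begin{equation}\label{mean}
\overline T_k[\sigma]=\frac1{2\pi\ii}\oint_{|\varepsilon|=\varrho}T_k[\sigma+\varepsilon\delta_0]\,\frac{d\varepsilon}{\varepsilon}.
\end{equation}
For rational $\beta$ every small $\varrho$ is allowed, and (\ref{mean}) is then the constant term of the Laurent expansion at $\varepsilon=0$.

\begin{theorem}\label{main}
Let $\beta>0$ and let $\sigma$ be a configuration with real charges. If $M\to\infty$ and $M\gamma\to\theta$, then
\begin{equation}\label{series}
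\cZ_M[\sigma]\longrightarrow\cZ[\sigma]=\sum_{k\ge0}\overline T_k[\sigma],\qquad
|\overline T_k[\sigma]|\le e^{-\beta k^2\log k+Ck^2}\quad(k\ge1),
\end{equation}
with $C$ independent of $k$. If $B$ is regular, the same holds with $T_k$ in place of $\overline T_k$.

For the ensemble (\ref{model}) with any fixed $\nu>-1$, $\mu_f>0$ and $s_f>0$, one has $\cZ[\sigma_0]\ge1$ and
\begin{align}
\rho_n(x):=\lim_{N\to\infty}\rho_{n,N}(x)&=C_n(A)\,\Delta(x)^\beta\prod_{i=1}^n w(x_i)\;\frac{\cZ[\sigma_x]}{\cZ[\sigma_0]},\label{rho}\\
\omega_n(x):=\lim_{N\to\infty}\omega_{n,N}(x)&=e^{-\theta x_n}\,C_n(A)\,\Delta(x)^\beta\prod_{i=1}^n w(x_i)\;\frac{\cZ[\sigma'_x]}{\cZ[\sigma_0]},\label{om}
\end{align}
uniformly on compact subsets of $\{0<x_1<\dots<x_n\}$.
\end{theorem}

There is also an exact formula at finite size, eq.~(\ref{exact}), with the same coefficients $\Psi_k$. The next theorem therefore applies at finite $N$ as well.

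\begin{theorem}\label{finite}
Let $\beta=2p/q$ with $p,q$ coprime, and suppose that $qs_f\in\Z$ for all $f$. Put $n'=n$ if all $s_f$ are integers, and $n'=n+N_f$ otherwise.
\begin{enumerate}
\item[(i)] For every $\nu>-1$ and $n\ge0$, the terms of $\cZ[\sigma_x]$ with $k>n'(q-1)$ vanish. The case $n=0$ refers to $\cZ[\sigma_0]$.
\item[(ii)] If $\nu$ is an integer and $n\geq1$, the same holds for $\cZ[\sigma'_x]$.
\end{enumerate}
In these cases each $T_k[\sigma+\varepsilon\delta_0]$ has at most a pole at $\varepsilon=0$.

Conversely, take $n\ge1$ and regard the coefficient $\Psi_k$ of $\sigma_x$ as a function of $y$ and $a$. For $\beta=2p/q$ it is not identically zero at $k=n(q-1)$. If $\beta$ is irrational, or if $\beta=2p/q$ and some $qs_f\notin\Z$, it is not identically zero for any $k$.
\end{theorem}

With integer multiplicities the formulas simplify. For $z=(z_1,\dots,z_L)$ put
\begin{equation}
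G_L(z)=C_L(A)\,\Delta(z)^\beta\prod_l w(z_l)\;\frac{F[\sigma_0+\beta\delta_z]}{F[\sigma_0]} .
\end{equation}
Let $r_l$ be the number of points of $x\cup y$ to the right of $y_l$.

\begin{corollary}\label{cor}
Let all $s_f$ be integers.
\begin{enumerate}
\item[(i)] For every $\beta>0$ and regular $A$, the microscopic spectral density is
\begin{equation}\label{dens}
\rho_1(x)=\sum_{k\ge0}\frac{S\bigl((k+1)(A+\theta k)\bigr)\prod_{j=1}^kS(\theta j)}{\prod_{j=k}^{2k}S(A+\theta j)}
\int_{(0,x)^k_<}G_{k+1}(y,x)\,dy .
\end{equation}
\item[(ii)] Let $\beta$ be an integer and $\nu>-1$, and read $F$ as the usual ${}_0F_1^{(\theta)}$ of finitely many variables. If $\beta$ is even, then $\rho_n=G_n$. If $\beta$ is odd, then
\begin{equation}\label{odd}
\rho_n(x)=\sum_{k=0}^n2^k\int_{\{y\in(0,x_n)^k_<\,:\ \text{\rm all $r_l$ odd}\}}G_{n+k}(x\cup y)\,dy .
\end{equation}
\end{enumerate}
\end{corollary}

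Two massless examples at $\beta=1$ check the conventions. For $\nu=1$, eq.~(\ref{odd}) gives
\[
\rho_1(x)=G_1(x)+2\int_0^xG_2(y,x)\,dy=\tfrac12-\tfrac14x+\tfrac1{12}x^2-\tfrac5{288}x^3+\cdots .
\]
These are the first terms of the known density $J_1^2-J_0J_2+J_0J_1/(2\sqrt x)$, where the Bessel functions have argument $2\sqrt x$ \cite{FNH}. For $\nu=0$ and $n=1$, the series $\cZ[\sigma'_x]$ has two terms, $1-\frac12x+\cdots$ and $\frac13x^{3/2}+\cdots$. This agrees with Edelman's law $\omega_1(x)=\frac12x^{-1/2}e^{-x/2}(1+\sqrt x)e^{-\sqrt x}$ \cite{Ede}.

\section{Jack polynomials and a loop integral}

We use the following facts from \cite[Ch.~VI]{Mac}. Write $\widetilde P_\kappa=P^{(1/\theta)}_\kappa$. There are constants $g^{(\alpha)}_\eta>0$, with $g^{(\alpha)}_\eta g^{(1/\alpha)}_{\eta'}=1$, for which the Cauchy identities
\begin{align}
\sum_\eta g^{(\alpha)}_\eta P^{(\alpha)}_\eta(X)P^{(\alpha)}_\eta(Y)&=\exp\sum_{m\ge1}\frac{p_m(X)p_m(Y)}{\alpha m},\label{cauchy}\\
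\sum_\eta P^{(\theta)}_\eta(X)\widetilde P_{\eta'}(Y)&=\exp\sum_{m\ge1}\frac{(-1)^{m-1}p_m(X)p_m(Y)}{m}\label{dual}
\end{align}
hold degree by degree. The value at $M$ variables equal to one is
\begin{equation}\label{eval}
\widetilde P_{\eta'}(1^M)=\frac1{h_\eta}\prod_{(i,j)\in\eta}\bigl(\theta(M-j+1)+i-1\bigr)\ \ge0 .
\end{equation}
For $\kappa$ with at most $M$ parts and $\re B>-1$, the Laguerre form of Kadell's integral \cite{Kad,Kan,ForBook} is
\begin{equation}\label{kadell}
\int_{(0,\infty)^M_<}\widetilde P_\kappa\,d\Pi^\gamma_{B\delta_0}
=Z_M(B)\,\gamma^{-|\kappa|}\widetilde P_\kappa(1^M)\prod_{i=1}^M\frac{\Gamma(B+1+\theta(M-i)+\kappa_i)}{\Gamma(B+1+\theta(M-i))}.
\end{equation}
Moreover $\widetilde P_\kappa(1/\lambda)\prod_i\lambda_i^{\kappa_1}=\widetilde P_{\hat\kappa}(\lambda)$ with $\hat\kappa_i=\kappa_1-\kappa_{M+1-i}$ \cite{Kad}. Applying (\ref{kadell}) to $\hat\kappa$ with exponent $B-\kappa_1$, where $\kappa=\eta'$, we get for $\re B>\eta'_1$
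\begin{equation}\label{kadneg}
\int_{(0,\infty)^M_<}\widetilde P_{\eta'}(1/\lambda)\,d\Pi^\gamma_{B\delta_0}(\lambda)=Z_M(B)\,\frac{\gamma^{|\eta|}\widetilde P_{\eta'}(1^M)}{[B]_\eta}.
\end{equation}

One cannot expand $W_\sigma$ in inverse powers of $\lambda$ on the half-line, because the eigenvalues come close to the charges. The expansion is valid on a loop around the half-line. Collapsing the loop gives a real integral with a trigonometric weight. For non-resonant $B$ we define
\begin{equation}\label{H}
H_M[\sigma]=\int_{(b_-,\infty)^M_<}\prod_{i=1}^M\frac{S(\phi_\sigma(y_i)+\theta(i-1))}{S(B+\theta(i-1))}\;d\Pi^\gamma_\sigma(y).
\end{equation}

\begin{lemma}\label{loop}
If $B$ is not resonant, then $H_M[\sigma]=Z_M(B)F_M[\sigma]$, where
\begin{equation}\label{FM}
F_M[\sigma]=\sum_{d\ge0}\ \sum_{|\eta|=d}\frac{\gamma^{d}\,\widetilde P_{\eta'}(1^M)\,P_\eta[\sigma]}{[B]_\eta}.
\end{equation}
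\end{lemma}

\begin{proof}
For $r>\max_u|b_u|$ and $h>0$ consider the parabola $\lambda(\tau)=\tau^2-r+\ii h\tau$, $\tau\in\mathbb R$. It meets the real axis only at $-r$. With principal branches and $\lambda_i=\lambda(\tau_i)$, put
\[
\Omega=\prod_{i<j}\Bigl(\frac{\lambda_j-\lambda_i}{\ii}\Bigr)^{\beta}\prod_ie^{-\gamma\lambda_i}\prod_u(b_u-\lambda_i)^{c_u},
\qquad I=\int_{\tau_1<\dots<\tau_M}\Omega\prod_i\lambda'(\tau_i)\,d\tau_i .
\]
The numbers $(\lambda_j-\lambda_i)/\ii$ have positive real part $h(\tau_j-\tau_i)$, so no branch cut is met.

\emph{The integral does not depend on $r$ and $h$.} Let a dot denote the derivative in either parameter. Since $\Omega$ is holomorphic in the $\lambda_i$, the derivative of the integrand is
\[
\sum_i\partial_{\tau_i}\Bigl(\Omega\,\dot\lambda(\tau_i)\prod_{j\ne i}\lambda'(\tau_j)\Bigr).
\]
Each term has Gaussian decay and at worst the singularities $|\tau_i-\tau_j|^{\beta-1}$, locally uniformly in $r$ and $h$. So we may differentiate under the integral. The $i$-th term integrates to zero over $\tau_i$, because $\Omega$ vanishes at $\tau_i=\tau_{i\pm1}$ and decays at infinity.

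\emph{The limit $h\to0$.} If $\re c_u<0$, we use $|b_u-\lambda(\tau)|\ge|b_u+r-\tau^2|$. The zeros of these functions are simple and distinct, and $\re c_u>-1$. Hence dominated convergence applies. Put $y_i=\tau_i^2-r$ and $e_i=\operatorname{sgn}\tau_i$. Then
\[
\prod_u(b_u-\lambda_i)^{c_u}\to W_\sigma(y_i)\,e^{-\ii\pi e_i\phi_\sigma(y_i)},\qquad \lambda'(\tau_i)\,d\tau_i\to e_i\,|dy_i| .
\]
Consider a pair $\tau_i<\tau_j$. If $y_j>y_i$, then $e_j=1$ and the argument of $(\lambda_j-\lambda_i)/\ii$ tends to $-\pi/2$. If $y_i>y_j$, then $e_i=-1$ and it tends to $\pi/2$. In both cases the pair factor tends to $|y_i-y_j|^\beta e^{-\ii\pi\theta e_*}$, where $e_*$ is the sign attached to the larger $y$.

Now relabel the $y_i$ in increasing order. Up to a null set, each increasing tuple $y$ with each choice of signs comes from exactly one increasing tuple $\tau$. The sum over the sign of the $i$-th point gives $-2\ii\,S(\phi_\sigma(y_i)+\theta(i-1))$. The first of these factors vanishes if $y_1<b_-$. Therefore
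\begin{equation}\label{collapse}
I=(-2\ii)^M\prod_{i=1}^MS(B+\theta(i-1))\;H_M[\sigma].
\end{equation}

\emph{The choice $h=2\sqrt r$.} Now $|\lambda(\tau)|=\tau^2+r\ge r$. By (\ref{dual}),
\[
\prod_{i,u}(b_u-\lambda_i)^{c_u}=\prod_i(-\lambda_i)^B\prod_{i,u}\Bigl(1-\frac{b_u}{\lambda_i}\Bigr)^{c_u}
=\prod_i(-\lambda_i)^B\sum_\eta P_\eta[\sigma]\,\widetilde P_{\eta'}(1/\lambda).
\]
Summed by degree, the series converges uniformly on the contour, so we may integrate term by term. The integral multiplying $P_\eta[\sigma]$ is an entire function of $B$. For $\re B>\eta_1'$ we collapse its contour as above. By (\ref{kadneg}) it equals
\[
(-2\ii)^M\prod_{i=1}^MS(B+\theta(i-1))\;Z_M(B)\,\frac{\gamma^{|\eta|}\widetilde P_{\eta'}(1^M)}{[B]_\eta}.
\]
By analytic continuation this holds for the given $B$. Comparison with (\ref{collapse}) proves the lemma.
\end{proof}

\section{The partition function at finite size}

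We next remove the trigonometric weight from (\ref{H}). We use the binomial coefficients
\begin{equation}
\tbin mj=\prod_{i=1}^j\frac{S(\theta(m-i+1))}{S(\theta i)},\qquad 0\le j\le m,
\end{equation}
set equal to zero for other $j$. They are Laurent polynomials in $e^{\ii\pi\theta}$, and are defined by continuity at rational $\theta$.

\begin{lemma}\label{inv}
If $B$ is not resonant, then
\begin{equation}\label{inveq}
\int_{(b_+,\infty)^M_<}d\Pi^\gamma_\sigma=\sum_{j=0}^M(-1)^j\int_{(b_-,b_+)^j_<}
\prod_{i=1}^j\frac{S(\phi_\sigma(y_i)+\theta(i-1))}{S(B+\theta(2j-i-1))}\;H_{M-j}[\sigma+\beta\delta_y]\;d\Pi^\gamma_\sigma(y).
\end{equation}
\end{lemma}

\begin{proof}
Insert (\ref{H}) on the right, and merge all variables into $z_1<\dots<z_M$ by (\ref{chain}). All integrals converge absolutely. We compute the coefficient of $d\Pi^\gamma_\sigma(z)$ when exactly $m$ of the $z_l$ lie below $b_+$.

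Let $J\subset\{1,\dots,m\}$, $|J|=j$, be the set of positions of the $y_i$. Put $\phi_l=\phi_\sigma(z_l)$ and $j_l=|J\cap[1,l)|$. An index $l\in J$ contributes the numerator $S(\phi_l+\theta j_l)$. An index $l\notin J$ contributes
\[
\frac{S(\phi_l+\theta(j_l+l-1))}{S(B+\theta(2j+l-1-j_l))}.
\]
For $l>m$ we have $\phi_l=B$ and $j_l=j$, so this ratio is $1$.

The remaining denominators are the $S(B+\theta r)$ with $j-1\le r\le j+m-1$ and $r\ne2j-1$. Their product $D_{m,j}$ depends on $J$ only through $j$. By (\ref{sumU}), the remaining numerators sum over $|J|=j$ to $\tbin mj\prod_{l\le m}S(\phi_l+\theta(l-1))$. The coefficient is thus
\[
\prod_{l=1}^mS(\phi_l+\theta(l-1))\ \sum_{j=0}^m\frac{(-1)^j}{D_{m,j}}\tbin mj .
\]
It is $1$ for $m=0$, and by (\ref{sumD}) it is $0$ for $m\ge1$.
\end{proof}

\begin{proposition}
For every $\beta,\gamma>0$, every $M$, and every configuration with non-resonant $B$,
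\begin{equation}\label{exact}
\cZ_M[\sigma]=\sum_{k=0}^MC_{k,M}(B)\int_{(b_-,b_+)^k_<}\Psi_k(y)\,F_{M-k}[\sigma+\beta\delta_y]\,d\Pi^\gamma_\sigma(y).
\end{equation}
\end{proposition}

\begin{proof}
Split the integral according to the number $t$ of eigenvalues in $(0,b_+)$:
\[
Z_M(B)\cZ_M[\sigma]=\sum_{t=0}^M\int_{(0,b_+)^t_<}d\Pi^\gamma_\sigma(v)\int_{(b_+,\infty)^{M-t}_<}d\Pi^\gamma_{\sigma+\beta\delta_v}.
\]
The total charge $B+\beta t$ is not resonant, so Lemma~\ref{inv} applies to the inner integral. It introduces $j$ new variables. Merge them with $v$ into $y_1<\dots<y_k$, where $k=t+j$, and let $J=\{l_1<\dots<l_j\}$ be their positions. The only constraint on $J$ is that it contains the positions of all negative $y_l$.

There are $l_i-i$ points of $v$ to the left of $y_{l_i}$. Hence the sines in (\ref{inveq}) have the arguments
\begin{align*}
\phi_\sigma(y_{l_i})+\beta(l_i-i)+\theta(i-1)&=\phi_\sigma(y_{l_i})+\theta(2l_i-i-1),\\
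B+\beta t+\theta(2j-i-1)&=B+\theta(2k-i-1).
\end{align*}
The sum over $J$ is therefore $\Psi_k(y)$. The remaining factor $H_{M-k}[\sigma+\beta\delta_y]$ is given by Lemma~\ref{loop}.
\end{proof}

\section{Rational $\beta$}

We now prove Theorem~\ref{finite}. Let $\theta=p/q$ in lowest terms. The charge at the origin may be complex, and we only ask that $B$ be non-resonant. The conclusions then pass to the means (\ref{mean}). Modulo $1$, the numbers $\theta r$ with $0\le r<q$ run through all multiples of $1/q$. Consequently
\begin{equation}\label{roots}
\prod_{r=0}^{q-1}S(u+\theta r)=\pm2^{1-q}S(qu),\qquad\qquad \tbin qm=0\quad(0<m<q),
\end{equation}
with a sign independent of $u$. We claim that under the hypotheses of (i) or (ii), $\Psi_k(y)=0$ as soon as one gap contains $q$ of the $y_l$.

\medskip\noindent\emph{Gaps to the left of the origin.}
All charges to the left of the origin lie in $\frac1q\Z$. For $\sigma'_x$ this uses $q\beta=2p$ and $qa=p(\nu+1)-q\in\Z$. So the value $\phi$ of $\phi_\sigma$ on such a gap has $q\phi\in\Z$. The indices of the negative $y_l$ come first and belong to every $J$, so $l_i=i$ for them. Every term of (\ref{Psi}) then contains the factors $S(\phi+\theta(i-1))$ for $q$ consecutive values of $i$. Their product vanishes by (\ref{roots}).

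\medskip\noindent\emph{Gaps to the right of the origin.}
These occur only for $\sigma_x$. On such a gap $B-\phi$ is a multiple of $\beta$, so $q(B-\phi)$ is an even integer. Suppose that $y_{l_0+1},\dots,y_{l_0+q}$ lie in the gap. Fix the part of $J$ outside this block, with $j_0$ elements before it and $j_1$ after it.

The denominators, and the numerators from outside the block, depend on the part of $J$ inside the block only through its size $m$. By (\ref{sumE}), the numerators from the block sum to
\[
\tbin qm\prod_{i=1}^mS(u+\theta(q-i)),\qquad u=\phi+\theta(2l_0-j_0).
\]
By (\ref{roots}), only $m=0$ and $m=q$ survive.

We compare these two terms. In passing from $m=0$ to $m=q$, the overall sign changes by $(-1)^q$. Each of the $j_1$ later numerators has its argument shifted by $-p$, which gives $(-1)^{pj_1}$. There are also $q$ new numerators and $q$ new denominators, with ratio
\[
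\prod_{r=0}^{q-1}\frac{S(u+\theta r)}{S(u'+\theta r)}=\frac{S(qu)}{S(qu')},\qquad u'=B+\theta(2k-j_0-j_1-q-1).
\]
Since $q(u-u')\equiv p(j_1+q+1)\pmod 2$, the term $m=q$ is the term $m=0$ multiplied by $(-1)^{q+p(q+1)}$. This is $-1$, because $p$ and $q$ are not both even. The two terms cancel, and the claim follows.

\medskip
Both $\sigma_x$ and $\sigma'_x$ have $n+N_f$ gaps, so $\Psi_k=0$ for $k>(n+N_f)(q-1)$. Suppose that all $s_f$ are integers and that $y_1$ lies in one of the first $N_f$ gaps. Then every term contains the factor $S(\phi_\sigma(y_1))=0$. Only $n$ gaps remain, and (i) and (ii) are proved.

\medskip\noindent\emph{The singularity at $\varepsilon=0$.}
Each charge of $\sigma+\beta\delta_y$ away from the origin lies in $\frac1q\Z$, so it can be written as $u-\theta v$ with integers $u,v\ge0$. The power sums therefore have the form $p_m=\sum_{i\le U}X_i^m-\theta\sum_{j\le V}Y_j^m$, with $U,V$ independent of $y$.

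At such a point $P^{(\theta)}_\eta$ vanishes unless $\eta_{U+1}\le V$. Indeed, by the branching rule and duality \cite[VI.7, VI.10]{Mac}, it is a combination of products $P^{(\theta)}_{\eta/\chi}(X)\widetilde P_{\chi'}(Y)$. These vanish unless $\chi_1\le V$ and all columns of $\eta/\chi$ have length at most $U$. A line $i=\theta j+\text{const}$ contains at most $U+V$ boxes of such a partition. So the terms of $\varepsilon^{U+V}F$ are holomorphic in a fixed small disc. By Section~7 the series converges uniformly on the boundary, hence inside. It follows that $\varepsilon^{U+V+k}T_k[\sigma+\varepsilon\delta_0]$ is holomorphic at $0$.

\medskip\noindent\emph{The converse.}
Take $\sigma=\sigma_x$ and all $y_l>0$. In each factor of (\ref{Psi}), the argument of the denominator exceeds that of the numerator by $\beta r_{l_i}$. Both arguments contain $a$, so
\begin{equation}\label{lim}
\Psi_k(y)\longrightarrow\prod_{l=1}^k\bigl(1-e^{-\ii\pi\beta r_l}\bigr)\qquad\text{as }\operatorname{Im}a\to-\infty .
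\end{equation}
Since $r_l\ge1$, the limit is not zero for irrational $\beta$. For $\beta=2p/q$, put $q-1$ points in each of the $n$ positive gaps. Then no $r_l$ is divisible by $q$, and the limit is again not zero.

Finally, suppose that $qs_f\notin\Z$ for some $f$, and take the heaviest such mass. On the gap immediately to the right of $-\mu_f^2$ we have $q\phi\notin\Z$. If all $y_l$ lie there, (\ref{Psi}) is a single product of non-zero factors. This completes the proof of Theorem~\ref{finite}.\qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor}.}
With integer $s_f$, negative $y_l$ do not contribute, whatever $\beta$ is. In particular $\cZ[\sigma_0]=F[\sigma_0]$. From (\ref{Ck}) we have $C_n(A)C_k(A+\beta n)=C_{n+k}(A)$. If $A$ is regular, so is $A+\beta n$. Theorem~\ref{main} then reads $\rho_n(x)=\sum_k\int\Psi_k(y)G_{n+k}(x\cup y)\,dy$, with integrals over $(0,x_n)^k_<$. For $n=1$ the coefficient is evaluated in (\ref{closed}), which gives (i).

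For integer $\beta$, each ratio of sines equals $(-1)^{\beta r_{l_i}}$, so (\ref{lim}) is an equality for all $a$. In $F[\sigma_0+\beta\delta_z]$ only partitions with at most $\sum_fs_f+\beta L$ rows occur. For these, every factor of $[A+\beta L]_\eta$ has real part at least $\re a+1>0$. The terms are thus holomorphic for $|\varepsilon|\le\varrho$, and the mean (\ref{mean}) equals the value at $\varepsilon=0$. This gives (ii).\qed

\section{The microscopic limit}

We prove Theorem~\ref{main} by taking the limit in (\ref{exact}) term by term. All integrals there are over bounded regions.

Consider first a family of configurations, with possibly complex charges, such that
\begin{itemize}
\item all points lie in a fixed interval $[-R,R]$, with $R\ge1$;
\item $\sum_u|c_u|$ and $\int_{-R}^R|W_\sigma|$ are bounded;
\item $B$ stays in a compact subset of $\{\re B>-1\}$ and satisfies (\ref{reg}) with a fixed $D$.
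\end{itemize}
The constants $C$ below are uniform over the family, over $0\le k\le M$, and over large $M$ with $M\gamma\to\theta$.

\medskip\noindent\emph{Denominators.}
Since $d_r\le1$, any product of $d_r(B)$ over distinct $r<m$ is at least $D^{-m}$. Also $|S(B+\theta r)|\ge2d_r(B)$. In (\ref{Psi}) there are at most $2^k$ terms, each numerator is bounded, and the denominators involve distinct $r$ with $0\le r<2k$. Hence
\begin{equation}\label{bPsi}
|\Psi_k|\le C^k .
\end{equation}
The factors of $[B+\beta k]_\eta$ from column $j$ differ by non-zero integers. At most one of them has modulus below $\frac12$, and that one has modulus at least $d_{2k+j-1}(B)$. Therefore
\begin{equation}\label{bden}
\bigl|[B+\beta k]_\eta\bigr|\ge D^{-2k}(2D)^{-|\eta|}.
\end{equation}

\medskip\noindent\emph{The hypergeometric series.}
Let $\hat\sigma=\sigma+\beta\delta_y$, so that $|p_m[\hat\sigma]|\le C(k+1)R^m$. We apply the Cauchy--Schwarz inequality with the weights $g^{(\theta)}_\eta(2R)^{-2|\eta|}$ and their reciprocals, and then use (\ref{cauchy}) twice:
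\begin{align}
\sum_\eta(4D\gamma)^{|\eta|}\,\widetilde P_{\eta'}(1^{M-k})\,|P_\eta[\hat\sigma]|
&\le\exp\Bigl(\sum_{m\ge1}\frac{|p_m[\hat\sigma]|^2}{2\theta m(2R)^{2m}}\Bigr)\,
\bigl(1-(8DR\gamma)^2\bigr)^{-\theta M^2/2}\nonumber\\
&\le e^{C(k+1)^2}.\label{CS}
\end{align}
The last step holds for large $M$, because $M\gamma$ is bounded.

By (\ref{bden}) and (\ref{CS}), the absolute values of the terms of degree $d$ in $F_{M-k}[\hat\sigma]$ sum to at most $2^{-d}e^{C(k+1)^2}$. For fixed $k$ and $\eta$, eq.~(\ref{eval}) gives $\gamma^{|\eta|}\widetilde P_{\eta'}(1^{M-k})\to\theta^{2|\eta|}/h_\eta$. It follows that the series (\ref{F}) for $F[\hat\sigma]$ converges absolutely and uniformly, and that
\begin{equation}\label{bF}
F_{M-k}[\hat\sigma]\to F[\hat\sigma]\ \text{ uniformly for fixed }k,\qquad |F_{M-k}[\hat\sigma]|\le e^{C(k+1)^2}.
\end{equation}

\medskip\noindent\emph{The sum over $k$.}
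The total variation of $d\Pi^\gamma_\sigma$ on $(b_-,b_+)^k_<$ is at most $e^{Ck^2}$, and $e^{-\gamma y}\to1$ uniformly on $[-R,R]$. In Appendix~A we show that
\begin{equation}\label{bC}
C_{k,M}(B)\to C_k(B),\qquad |C_{k,M}(B)|\le e^{-\beta k^2\log k+Ck^2}\quad(1\le k\le M).
\end{equation}
By (\ref{bPsi}), (\ref{bF}) and (\ref{bC}), the $k$-th term of (\ref{exact}) tends to $T_k[\sigma]$. For $k\ge1$ it is bounded by $e^{-\beta k^2\log k+Ck^2}$. Hence $\cZ_M[\sigma]\to\sum_kT_k[\sigma]$, uniformly over the family. This proves (\ref{series}) with $T_k$ when $B$ is regular.

\medskip\noindent\emph{Arbitrary real charges.}
The function $\log\operatorname{dist}(\cdot,\Z)$ is integrable on $\mathbb R/\Z$, and rotation by $\theta$ preserves Lebesgue measure. By Birkhoff's theorem, $m^{-1}\sum_{r<m}\log d_r(B)$ has a finite limit for almost every real $B$. Every such $B$ is regular, so almost every small $\varrho$ is allowed in (\ref{mean}).

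For real $t$ and $|\varepsilon|=\varrho$ we have $|t+\varepsilon|\ge\min_\pm|t\pm\varrho|$. Thus
\[
d_r(B+\varepsilon)\ge d_r(B+\varrho)\,d_r(B-\varrho),
\]
and the configurations $\sigma+\varepsilon\delta_0$ with $|\varepsilon|=\varrho$ form a family of the kind just treated.

The function $\cZ_M[\sigma+\varepsilon\delta_0]$ is holomorphic in a neighborhood of $|\varepsilon|\le\varrho$. Indeed, its defining integral converges there, and $Z_M(B+\varepsilon)\ne0$ by (\ref{selberg}). So $\cZ_M[\sigma]$ is the mean of this function over the circle. Uniform convergence on the circle gives (\ref{series}). The convergence remains uniform when the points $b_u$ range over a compact set on which they stay distinct.

\medskip\noindent\emph{The correlators.}
Since $w(x)\ge x^A$ for $x>0$, we have $\cZ_N[\sigma_0]\ge1$, and so $\cZ[\sigma_0]\ge1$. We apply (\ref{series}) with $\gamma=\theta/N$ and $M=N$ or $M=N-n$. Together with (\ref{bC}), this turns (\ref{rhoN}) and (\ref{omN}) into (\ref{rho}) and (\ref{om}). Theorem~\ref{main} is proved.\qed

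\section{Conclusions}

We have obtained all microscopic correlators of the massive chiral Gaussian ensemble, and the joint densities of its smallest eigenvalues, for every $\beta>0$, every $\nu>-1$ and arbitrary positive multiplicities. No kernel is needed. The derivation rests on the exact identity (\ref{exact}), in which the eigenvalues far from the origin have been integrated out. For this reason the large-$N$ limit requires no exchange of limits on an unbounded domain.

For $\beta=2p/q$ and multiplicities in $\frac1q\Z$ the formulas for the correlators have finitely many terms. So do those for the smallest eigenvalues at integer $\nu$. At $\beta=1$ this includes half-integer multiplicities and both parities of $\nu$. The converse in Theorem~\ref{finite} concerns the present expansion only, and does not exclude finite formulas of another type. We have not studied the behavior of the series at large eigenvalues or large masses.

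\appendix

\section{Normalization factors}

We prove (\ref{bC}). Put $\alpha_r=B+1+\beta r$. From (\ref{selberg}), for $0\le k\le M$,
\begin{equation}
C_{k,M}(B)=\frac{\Gamma(\theta)^k}{\prod_{r=0}^{2k-1}\Gamma(B+1+\theta r)}\;
\prod_{r=0}^{k-1}\gamma^{\alpha_r}\,\frac{\Gamma(\theta(M-r)+\alpha_r)}{\Gamma(\theta(M-r))}.
\end{equation}
For fixed $r$, the factor in the last product tends to $\theta^{2\alpha_r}$, locally uniformly in $B$. This gives the limit (\ref{Ck}).

For $t>0$ and $\re\alpha\ge0$ we have
\[
|\Gamma(t+\alpha)|\le\Gamma(t+\re\alpha)\le\Gamma(t)\,(t+\re\alpha)^{\re\alpha},
\]
because $\Gamma'(u)/\Gamma(u)<\log u$ for $u>0$. Since $r<M$, the quantity $\gamma(\theta(M-r)+\re\alpha_r)$ is bounded. So the last product is at most $e^{Ck^2}$ in modulus. Finally, Stirling's formula gives
\[
\sum_{r=0}^{2k-1}\log|\Gamma(B+1+\theta r)|=\sum_{r=1}^{2k-1}\theta r\log r+O(k^2)=\beta k^2\log k+O(k^2),
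\]
uniformly on compact subsets of $\{\re B>-1\}$. The bound in (\ref{bC}) follows.

\section{Some trigonometric sums}

By continuity it is enough to take $\theta$ irrational. The addition formula
\[
S(s+t)S(v)=S(s)S(v\mp t)+S(t)S(v\pm s),
\]
with $s=\theta(m-j)$ and $t=\theta j$, gives for $m\ge1$ the Pascal rule
\begin{equation}\label{pascal}
\tbin mjS(v)=\tbin{m-1}jS(v\mp\theta j)+\tbin{m-1}{j-1}S\bigl(v\pm\theta(m-j)\bigr).
\end{equation}

\medskip\noindent\emph{1.} For arbitrary $\phi_1,\dots,\phi_m$, with $J\subset\{1,\dots,m\}$ and $j_l=|J\cap[1,l)|$,
\begin{equation}\label{sumU}
\sum_{|J|=j}\ \prod_{l\in J}S(\phi_l+\theta j_l)\prod_{l\notin J}S(\phi_l+\theta(j_l+l-1))=\tbin mj\prod_{l=1}^mS(\phi_l+\theta(l-1)).
\end{equation}
Call the left side $U_{m,j}$ and put $v=\phi_m+\theta(m-1)$. Separating the cases $m\notin J$ and $m\in J$ gives
\[
U_{m,j}=U_{m-1,j}S(v+\theta j)+U_{m-1,j-1}S(v-\theta(m-j)).
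\]
The claim follows by induction from (\ref{pascal}) with the lower signs.

\medskip\noindent\emph{2.} With $D_{m,j}$ as in the proof of Lemma~\ref{inv}, and $m\ge1$,
\begin{equation}\label{sumD}
\sum_{j=0}^m\frac{(-1)^j}{D_{m,j}}\tbin mj=0 .
\end{equation}
Put $t_j=\tbin{m-1}j\big/\prod_{r=j}^{j+m-1}S(B+\theta r)$ for $0\le j<m$, and $t_{-1}=t_m=0$. Then $\tbin mj/D_{m,j}=t_j+t_{j-1}$. This is immediate for $j=0$ and $j=m$. For the other $j$ it is (\ref{pascal}) with the upper signs and $v=B+\theta(2j-1)$. The alternating sum telescopes.

\medskip\noindent\emph{3.} For any $u$,
\begin{equation}\label{sumE}
\sum_{1\le l_1<\dots<l_j\le m}\ \prod_{i=1}^jS(u+\theta(2l_i-i-1))=\tbin mj\prod_{i=1}^jS(u+\theta(m-i)).
\end{equation}
For $j\geq1$ the left side satisfies $E_{m,j}=E_{m-1,j}+E_{m-1,j-1}S(u+\theta(2m-j-1))$. After the common factor $\prod_{i=2}^jS(u+\theta(m-i))$ is removed, the induction step is (\ref{pascal}) with the upper signs and $v=u+\theta(m-1)$.

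\medskip\noindent\emph{4.} For $\sigma_x$ with $n=1$ and all $y_l\in(0,x)$,
\begin{equation}\label{closed}
\Psi_k=\frac{S\bigl((k+1)(A+\theta k)\bigr)\prod_{j=1}^kS(\theta j)}{\prod_{j=k}^{2k}S(A+\theta j)}.
\end{equation}
Here $\phi_\sigma(y_l)=A$ and $B=A+2\theta$. Put $u=A+\theta(k-1)$ and $v=A+2\theta k$. Put also $Q=e^{-2\pi\ii\theta}$, $U=e^{2\pi\ii u}$, $V=e^{2\pi\ii v}$ and $(z)_j=\prod_{i=0}^{j-1}(1-zQ^i)$. By (\ref{sumE}), $\Psi_k=\sum_{j=0}^kf_j$, where
\[
f_j=(-1)^j\tbin kj\prod_{i=0}^{j-1}\frac{S(u-\theta i)}{S(v-\theta i)}=\frac{(Q^{-k})_j\,(U)_j}{(Q)_j\,(V)_j}.
\]
The two $q$-Chu--Vandermonde sums \cite[\S1.5]{GR} state that $\sum_jf_jz^j$ equals $(V/U)_k/(V)_k$ at $z=VQ^k/U$, and $U^k$ times this value at $z=Q$. In our case $VQ^k/U=Q^{-1}$, so
\[
\sum_jf_jQ^{\pm j}=e^{\pm\ii\pi ku}K,\qquad K=\prod_{i=0}^{k-1}\frac{S(\theta(k+1-i))}{S(v-\theta i)}.
\]
Consequently $\sum_jf_jS(v-2\theta j)=K\,S(v+ku)$, and $v+ku=(k+1)(A+\theta k)$.

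Next, sum the relation $f_{j+1}S(\theta(j+1))S(v-\theta j)+f_jS(\theta(k-j))S(u-\theta j)=0$ over $0\le j<k$. The coefficient of $f_j$ in the result is
\[
S(\theta j)S(v+\theta-\theta j)+S(\theta(k-j))S(u-\theta j)=S(A+\theta k)S(\theta(k+1))-S(\theta)S(v-2\theta j).
\]
Hence $S(A+\theta k)\,S(\theta(k+1))\,\Psi_k=S(\theta)\,K\,S(v+ku)$, which is (\ref{closed}).

\begin{thebibliography}{99}
\bibitem{SV} E.~V.~Shuryak and J.~J.~M.~Verbaarschot, Nucl.\ Phys.\ A560 (1993) 306.
\bibitem{Ver} J.~J.~M.~Verbaarschot, Phys.\ Rev.\ Lett.\ 72 (1994) 2531.
\bibitem{DN1} P.~H.~Damgaard and S.~M.~Nishigaki, \emph{Universal spectral correlators and massive Dirac operators}, hep-th/9711023.
\bibitem{WGW} T.~Wilke, T.~Guhr and T.~Wettig, \emph{The microscopic spectrum of the QCD Dirac operator with finite quark masses}, hep-th/9711057.
\bibitem{NN} T.~Nagao and S.~M.~Nishigaki, \emph{Massive chiral random matrix ensembles at $\beta=1$ \& $4$}, hep-th/0001137 and hep-th/0003009.
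\bibitem{AK} G.~Akemann and E.~Kanzieper, \emph{Spectra of massive and massless QCD Dirac operators: a novel link}, hep-th/0001188.
\bibitem{APV} F.~Abild-Pedersen and G.~Vernizzi, \emph{On the microscopic spectra of the massive Dirac operator for chiral orthogonal and chiral symplectic ensembles}, hep-th/0104028.
\bibitem{DN2} P.~H.~Damgaard and S.~M.~Nishigaki, Phys.\ Rev.\ D63 (2001) 045012.
\bibitem{WAGKW} T.~Wirtz, G.~Akemann, T.~Guhr, M.~Kieburg and R.~Wegner, J.\ Phys.\ A48 (2015) 245202.
\bibitem{FKN} H.~Fuji, I.~Kanamori and S.~M.~Nishigaki, JHEP 08 (2019) 053.
\bibitem{RR} J.~A.~Ram\'{\i}rez and B.~Rider, Commun.\ Math.\ Phys.\ 288 (2009) 887.
\bibitem{Kan} J.~Kaneko, SIAM J.\ Math.\ Anal.\ 24 (1993) 1086.
\bibitem{For94} P.~J.~Forrester, J.\ Math.\ Phys.\ 35 (1994) 2539.
\bibitem{ForBook} P.~J.~Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010, Chapters 4, 12 and 13.
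\bibitem{FRS} P.~J.~Forrester, A.~A.~Rahman and B.-J.~Shen, \emph{The random matrix hard edge --- applications, exact PDFs and large $N$ expansions}, arXiv:2611.10990.
\bibitem{QV} Y.~Qu and B.~Valk\'o, \emph{On the pair correlation function of the Sine$_\beta$ process}, arXiv:2509.15446.
\bibitem{AN} T.~Assiotis and J.~Najnudel, \emph{Moments of C$\beta$E field partition function, Sine$_\beta$ correlations and stochastic zeta}, arXiv:2602.08739.
\bibitem{FR} P.~J.~Forrester and E.~M.~Rains, \emph{A Fuchsian matrix differential equation for Selberg correlation integrals}, arXiv:1011.1654.
\bibitem{DF} Vl.~S.~Dotsenko and V.~A.~Fateev, Nucl.\ Phys.\ B251 (1985) 691.
\bibitem{Fel} G.~Felder, Nucl.\ Phys.\ B317 (1989) 215.
\bibitem{DGKV} P.~Deift, D.~Gioev, T.~Kriecherbauer and M.~Vanlessen, \emph{Universality for orthogonal and symplectic Laguerre-type ensembles}, math-ph/0612007.
\bibitem{RW} B.~Rider and P.~Waters, \emph{Universality of the stochastic Bessel operator}, arXiv:1610.01637.
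\bibitem{AD} G.~Akemann and P.~H.~Damgaard, \emph{Microscopic spectra of Dirac operators and finite-volume partition functions}, hep-th/9801133.
\bibitem{Mac} I.~G.~Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{FNH} P.~J.~Forrester, T.~Nagao and G.~Honner, Nucl.\ Phys.\ B553 (1999) 601.
\bibitem{Ede} A.~Edelman, SIAM J.\ Matrix Anal.\ Appl.\ 9 (1988) 543.
\bibitem{Kad} K.~W.~J.~Kadell, \emph{The Selberg--Jack symmetric functions}, Adv.\ Math.\ 130 (1997) 33.
\bibitem{GR} G.~Gasper and M.~Rahman, \emph{Basic Hypergeometric Series}, 2nd ed., Cambridge University Press, 2004.
\end{thebibliography}

\end{document}
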